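\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dl}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\tK}{\widetilde K}
\newcommand{\tT}{\widetilde T}
\newcommand{\tG}{\widetilde G}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\tr}{tr}

\title{The number of kernel values needed for solving Fredholm equations with positive semidefinite H\"older kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact order of the worst-case number of kernel values that a deterministic algorithm needs to solve a Fredholm equation of the first kind on $[0,1]^d$ with order-optimal accuracy. The kernel is symmetric and lies in the unit ball of $C^r$, the solution satisfies a source condition of any order $p>0$, and the data have noise level $\dl$ in $L^2$. For general symmetric kernels the order is $\dl^{-2d/r}$. For positive semidefinite kernels it is
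\[
\dl^{-\frac dr-\frac d{r+d}}\quad\text{with points fixed in advance},\qquad
\dl^{-\frac dr-\frac d{r+2d}}\quad\text{with adaptively chosen points}.
\]
The same three exponents hold for approximating the operator in norm, for equations of the second kind, for the largest eigenvalue and for the integral of the kernel. For the first two of these problems with positive semidefinite kernels we also find the order for randomized algorithms, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Let $\Omega=[0,1]^d$, and consider in the real space $L^2(\Omega)$ the equation
\be\label{eq}
(Ku)(x):=\int_\Omega k(x,z)u(z)\,dz=f(x),\qquad x\in\Omega .
\ee
Its minimal-norm solution is denoted by $y$, and $f_\dl$ is given in place of $f$. Under the assumptions
\be\label{source}
y=|K|^pv,\quad \|v\|\le1,\quad \|Ky-f_\dl\|\le\dl,\qquad |K|:=(K^*K)^{1/2},\quad p>0,
\ee
the best error that can be guaranteed is of order $\dl^{p/(p+1)}$. We ask how many values of $k$ are needed to reach it.

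Indratno and Ramm \cite{IR} solve \eqref{eq} by the iteration
\be\label{IRscheme}
u_n=qu_{n-1}+(1-q)(T^{(m_n)}+a_nI)^{-1}K_{m_n}^*f_\dl,\qquad a_n=\alpha_0q^n,
\ee
with a stopping rule of discrepancy type. Their theorem requires finite-rank approximations, in the operator norm, of the two \emph{positive} integral operators $T=K^*K$ and $Q=KK^*$. They obtain these from the smoothness of the kernel, and they adapt the discretization during the iteration in order to save work. This raises two questions. Is a positive integral operator cheaper to approximate than a general one of the same smoothness? Can adaptive discretization lower the order of the cost? We answer both questions when the available information consists of point values of a positive semidefinite kernel of finite smoothness.

Without positivity, a grid is optimal. Emel'yanov and Il'in \cite{EI} proved that a deterministic method needs order $\ep^{-2d/r}$ values of a $C^r$ kernel to solve an equation of the second kind with accuracy $\ep$. Randomized methods were studied by Heinrich and Math\'e \cite{HM} and by Heinrich \cite{H}. The multilevel method of \cite{H} lowers the exponent to $4d/(2r+d)$ when $r>d/2$. For equations of the first kind, the effect of discretization was analysed in \cite{PV}, and economical schemes were developed in \cite{P,MPRS,ES}. These schemes count Galerkin coefficients, each of which is a double integral of $k$.

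Positivity is known to speed up the decay of the eigenvalues \cite{Ku}, and it is the basis of the pivoted Cholesky method \cite{HPS}. The closest earlier results on counting entries concern $n\times n$ positive semidefinite matrices with entries bounded by one. Bhattacharjee et al.\ \cite{BD} reach spectral error $\ep n$ deterministically from $O(n/\ep^2)$ entries placed on an expander graph; see also \cite{HSS}. The order $n/\ep$, up to logarithms, is reached by randomized Nystr\"om methods \cite{MM}, and deterministically for entries in $\{-1,0,1\}$ \cite{BD}. Lemma~\ref{merge} below gives $O(n/\ep)$ deterministically for all such matrices. We know of no earlier determination of the cost for smooth positive semidefinite kernels.

We now fix the setting. Let $r>0$, $\nu:=\lceil r\rceil-1$ and $s:=r/d$. The $C^r$ norm is the maximum of the sup norms of the derivatives of order at most $\nu$ and of the $(r-\nu)$-H\"older constants of the derivatives of order $\nu$. Let $\mathcal S$ be the set of symmetric kernels with $\|k\|_{C^r(\Omega^2)}\le1$. Let $\mathcal P\subset\mathcal S$ consist of the kernels for which all matrices $(k(x_i,x_j))$ are positive semidefinite. Note that $\|K\|\le1$ on $\mathcal S$.

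An algorithm of cost $N$ evaluates $k$ at no more than $N$ points of $\Omega^2$. All other operations, and complete knowledge of the right-hand side, are free. The algorithm is \emph{adaptive} if each point may depend on the kernel values already obtained. It is \emph{non-adaptive} if the points do not depend on $k$. Errors are taken in the worst case over the class, and algorithms are deterministic except in Section~5. We compare three settings:
\begin{itemize}
\item[] $\kappa=0$: the class $\mathcal S$ and adaptive algorithms;
\item[] $\kappa=1$: the class $\mathcal P$ and non-adaptive algorithms;
\item[] $\kappa=2$: the class $\mathcal P$ and adaptive algorithms.
\end{itemize}
Put
\be\label{omega}
\omega_\kappa:=\frac1s+\frac1{s+\kappa}=\frac dr+\frac d{r+\kappa d}.
\ee
The letters $c,C$ denote positive constants that depend only on $r$ and $d$, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $|M|_\infty$ for the largest modulus of an entry of $M$, and $\preceq$ for the order of quadratic forms.

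Our main result is Theorem~\ref{main}: in setting $\kappa$, an order-optimal solution of \eqref{eq} under \eqref{source} costs exactly order $\dl^{-\omega_\kappa}$. Section~2 constructs the discretizations, and Section~3 proves that they are optimal for four well-posed problems. Section~4 treats equation \eqref{eq} and the iteration \eqref{IRscheme}. Section~5 deals with randomization.

\section{Approximation of a positive operator from kernel values}

The aim of this section is to approximate $K$ with error $\ep$ from $O(\ep^{-\omega_\kappa})$ values of $k$. We begin with three lemmas on matrices. The first is a one-sided form of the barrier argument of Batson, Spielman and Srivastava \cite{BSS}, with a weighted potential as in \cite{CNW,CDKU}.

\begin{lem}\label{barrier}
Let $\phi_i$ be finitely many vectors in a Euclidean space, and let $A=\sum w_i\phi_i\phi_i^T$ with $w_i\ge0$. For $\theta\in(0,1)$ and an integer $m\ge1$ there are weights $w_i'\ge0$, at most $m$ of them nonzero, such that $A'=\sum w_i'\phi_i\phi_i^T$ satisfies
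\[
\tr A'=\frac{\tr A}{1-\theta},\qquad A\preceq A'+\frac{\tr A'}{\theta m}\,I .
\]
They can be computed from the $w_i$ and the Gram matrix of the $\phi_i$.
\end{lem}

\begin{proof}
The Gram matrix determines the vectors up to an isometry, so we may work with the vectors. The case $A=0$ is trivial. After scaling, $A=\sum p_iu_iu_i^T$, where $u_i=\phi_i/|\phi_i|$, $p_i>0$ and $\sum p_i=1$. Put $\rho=1-\theta$. Suppose that
\be\label{inv}
M\text{ is positive definite},\qquad \tr(AM^{-1})\le\theta .
\ee
We claim that \eqref{inv} also holds for $M-\rho A+u_iu_i^T$ with a suitable $i$.

Let $\beta_l\ge0$ be the eigenvalues of $AM^{-1}$. Their sum is at most $\theta$. Hence $M_1=M-\rho A$ is positive definite, and $AM_1^{-1}$ has the eigenvalues $\gamma_l=\beta_l/(1-\rho\beta_l)$. They satisfy $\gamma_l-\beta_l\le\rho\gamma_l^2$ and $\sum\gamma_l\le\theta/(1-\theta)$. Moreover,
\[
\sum_ip_i\,u_i^TM_1^{-1}AM_1^{-1}u_i=\sum_l\gamma_l^2,\qquad
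\sum_ip_i(1+u_i^TM_1^{-1}u_i)=1+\sum_l\gamma_l\le\frac1\rho .
\]
By the Sherman--Morrison formula, some index $i$ therefore gives
\[
\tr\big(A(M_1+u_iu_i^T)^{-1}\big)
=\sum_l\gamma_l-\frac{u_i^TM_1^{-1}AM_1^{-1}u_i}{1+u_i^TM_1^{-1}u_i}
\le\sum_l(\gamma_l-\rho\gamma_l^2)\le\theta .
\]
This proves the claim. Starting from $M=I/\theta$ and making $m$ steps, we obtain $\rho mA\preceq I/\theta+\sum_{t=1}^mu_{i_t}u_{i_t}^T$. Take $A'=(\rho m)^{-1}\sum_tu_{i_t}u_{i_t}^T$.
\end{proof}

Lemma~\ref{barrier} uses the whole Gram matrix. To avoid this, we apply it to small groups and merge the results. This principle is familiar from computational geometry \cite{CM} and was used with random sampling for kernel matrices in \cite{CLV}. Here the groups grow from stage to stage, so no logarithm appears.

\begin{lem}\label{merge}
Let $\Phi$ have the columns $\phi_1,\dots,\phi_n$, let $G=\Phi^T\Phi$, and let $D\ge1$ be an integer. By reading adaptively at most $32nD$ entries of $G$, one can find a set $S$ of at most $D$ indices such that
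\[
\|(I-P)\Phi\|^2\le\frac{24\tr G}{D}
\]
for every orthogonal projector $P$ whose range contains the $\phi_i$, $i\in S$.
\end{lem}

\begin{proof}
Put $\tau=\tr G$, $m_t=4^tD$ and $\theta_t=2^{-t-2}$. At stage $t\ge0$ we have an index set $I_t$ and an operator $A_t=\sum_{i\in I_t}w_i\phi_i\phi_i^T$ with known weights. Initially $I_0=\{1,\dots,n\}$ and $A_0=\Phi\Phi^T$.

If $\#I_t>16m_t$, split $I_t$ into at most $\#I_t/(8m_t)$ groups of size at most $16m_t$. Read the Gram matrix of each group and apply Lemma~\ref{barrier} to the group with $\theta_t$ and $m_t$. The new weights define $A_{t+1}$ and $I_{t+1}$, and $\#I_{t+1}\le\#I_t/8$. Since $\prod_t(1-\theta_t)\ge1/2$, we have $\tr A_{t+1}\le2\tau$. Summation over the groups gives
\[
A_t\preceq A_{t+1}+\frac{2\tau}{\theta_tm_t}I=A_{t+1}+\frac{8\tau}{2^tD}I .
\]
At the first stage with $\#I_t\le16m_t$, read the Gram matrix of $I_t$ and apply Lemma~\ref{barrier} with $\theta=1/2$ and $m=D$. This gives $A_t\preceq A'+(8\tau/D)I$, where $A'$ involves a set $S$ of at most $D$ indices.

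Altogether $\Phi\Phi^T\preceq A'+(24\tau/D)I$. Multiplying by $I-P$ on both sides removes $A'$ and proves the estimate. Stage $t$ reads at most $16m_t\,\#I_t\le16nD\,2^{-t}$ entries, so the total is at most $32nD$.
\end{proof}

In particular, after reading the columns in $S$ one knows the Nystr\"om approximation of $G$ based on $S$, and its spectral error is at most $24\tr G/D$. This is the bound $O(n/\ep)$ mentioned in the Introduction.

The non-adaptive counterpart is a rectangular version of the expander argument of \cite{BD,HSS}. The symbol $\circ$ denotes the entrywise product.

\begin{lem}\label{mask}
Let $n'$ be a multiple of $n$, and let $D\ge4$ be an integer. There is an $n\times n'$ matrix $W$ with at most $3n'D$ nonzero entries such that every $n\times n'$ matrix $G=(\la\phi_i,\psi_j\ra)$ satisfies
\[
\|G-W\circ G\|\le16\sqrt{nn'/D}\;\max_i|\phi_i|\max_j|\psi_j| .
\]
\end{lem}

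\begin{proof}
By \cite[Theorem 1.1]{BSS}, a graph on $n$ vertices with Laplacian $\mathcal L$ has a reweighted subgraph with at most $Dn$ edges whose Laplacian $\mathcal L'$ satisfies
\[
\mathcal L\preceq \mathcal L'\preceq\Big(\frac{\sqrt D+1}{\sqrt D-1}\Big)^2\mathcal L .
\]
Apply this to the complete graph, for which $\mathcal L=nI-\mathbf 1\mathbf 1^T$. The matrix $W_0=nI-\mathcal L'$ has at most $3nD$ nonzero entries, and $\|\mathbf 1\mathbf 1^T-W_0\|\le16n/\sqrt D$. Let $W$ consist of $n'/n$ copies of $W_0$ placed side by side. Then $E=(1-W_{ij})$ has norm at most $16\sqrt{nn'/D}$. Expanding the inner products in coordinates and using the Cauchy--Schwarz inequality, we get
\[
\Big|\sum_{i,j}E_{ij}\la x_i\phi_i,z_j\psi_j\ra\Big|
\le\|E\|\Big(\sum_ix_i^2|\phi_i|^2\Big)^{1/2}\Big(\sum_jz_j^2|\psi_j|^2\Big)^{1/2}
\]
for all vectors $x,z$. The assertion follows.
\end{proof}

We apply these lemmas to a multilevel expansion of $k$, in the spirit of \cite{H}. Fix a tensor grid of $(\nu+1)^d$ points in $(0,1)^d$. For $\ell\ge0$, divide $\Omega$ into $2^{d\ell}$ equal cubes and place a scaled copy of the grid in each. Let $P_\ell$ be the interpolation at these points by piecewise polynomials of degree at most $\nu$ in each variable. It has $n_\ell=(\nu+1)^d2^{d\ell}$ nodes $x_{\ell i}$ and Lagrange functions $\varphi_{\ell i}$. With $P_{-1}=0$, put
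\[
\chi_{\ell i}(u):=(u-P_{\ell-1}u)(x_{\ell i}),\qquad F_\ell w:=\sum_iw_i\varphi_{\ell i},\quad w\in\mathbb R^{n_\ell}.
\]
Then $(P_\ell-P_{\ell-1})u=\sum_i\chi_{\ell i}(u)\varphi_{\ell i}$. Each $\chi_{\ell i}$ is a combination of at most $C$ point values with coefficients bounded by $C$. Taylor's formula and scaling give
\be\label{interp}
\|u-P_\ell u\|_\infty+|\chi_{\ell i}(u)|\le Cn_\ell^{-s}\|u\|_{C^r},\qquad
\|F_\ell\|_{\mathbb R^{n_\ell}\to L^2}\le Cn_\ell^{-1/2}.
\ee
Let $G^{\ell\ell'}$ be the matrix with the entries $(\chi_{\ell i}\otimes\chi_{\ell'j})k$. Each entry costs at most $C$ kernel values. The operator
\[
K_L:=\sum_{\ell,\ell'\le L}F_\ell G^{\ell\ell'}F_{\ell'}^*
\]
has the kernel $(P_L\otimes P_L)k$. Applying \eqref{interp} in one variable at a time, we obtain for $k\in\mathcal S$
\be\label{entries}
|G^{\ell\ell'}|_\infty\le C\max(n_\ell,n_{\ell'})^{-s},\qquad \|K-K_L\|\le Cn_L^{-s}.
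\ee

\begin{lem}\label{block}
Let $\kappa\in\{1,2\}$, $\ell\le\ell'$, and let $D\ge4$ be an integer. In setting $\kappa$ one can compute, at cost $Cn_{\ell'}D$, a matrix $\tG$ with
\[
\|F_\ell(G^{\ell\ell'}-\tG)F_{\ell'}^*\|\le C(n_\ell n_{\ell'})^{-s/2}D^{-\kappa/2}.
\]
\end{lem}

\begin{proof}
Since $k\in\mathcal P$, the matrix formed by all blocks up to level $\ell'$ is positive semidefinite. It is therefore the Gram matrix of some vectors $\phi_{li}$, and $|\phi_{li}|^2\le Cn_l^{-s}$ by \eqref{entries}. For $\kappa=1$, take $\tG=W\circ G^{\ell\ell'}$ and use Lemma~\ref{mask} and \eqref{interp}.

For $\kappa=2$, let $\Phi_l$ have the columns $\phi_{li}$, and apply Lemma~\ref{merge} to $\Phi_\ell$ and to $\Phi_{\ell'}$. Let $\Psi$ consist of the at most $2D$ vectors selected on the two levels, and let $P$ be the orthogonal projector onto their span. Put
\[
\tG=\Phi_\ell^TP\Phi_{\ell'}=(\Phi_\ell^T\Psi)(\Psi^T\Psi)^{+}(\Psi^T\Phi_{\ell'}),
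\]
where $+$ denotes the pseudoinverse. This requires at most $2D(n_\ell+n_{\ell'})$ further entries. The error is the product of the two residuals:
\[
\|G^{\ell\ell'}-\tG\|\le\|(I-P)\Phi_\ell\|\,\|(I-P)\Phi_{\ell'}\|\le\frac CD\,(n_\ell n_{\ell'})^{(1-s)/2}.
\]
Together with \eqref{interp}, this completes the proof.
\end{proof}

\begin{thm}\label{upper}
Let $\kappa\in\{0,1,2\}$ and $0<\ep<1$. In setting $\kappa$ there is an algorithm of cost at most $C\ep^{-\omega_\kappa}$ that returns a selfadjoint finite-rank operator $\tK$ with $\|K-\tK\|\le\ep$.
\end{thm}

\begin{proof}
It suffices to reach the error $C\ep$. Let $L$ be the first level with $n_L^{-s}\le\ep$, so that $n_L\asymp\ep^{-1/s}$. For $\kappa=0$, take $\tK=K_L$, at cost $n_L^2$.

Let $\kappa\in\{1,2\}$, and put $m=\ep^{-1/(s+\kappa)}$. Fix $\alpha$ and $\beta$ with
\[
\frac s{s+\kappa}<\alpha<1,\qquad 0<\beta<\frac s\kappa .
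\]
To a block with $\ell\le\ell'\le L$ assign the numbers
\[
z=n_{\ell'}/n_L,\qquad t=z^\alpha n_\ell/m,\qquad\text{so that}\quad n_\ell n_{\ell'}=mn_L\,z^{1-\alpha}t .
\]
If $t\le1$, compute the block exactly, at cost $Cmn_Lz^{1-\alpha}t$. If $t>1$, use Lemma~\ref{block} with $D=4+\lceil mz^{-\alpha}t^{-\beta}\rceil$. The cost is then at most $Cmn_Lz^{1-\alpha}t^{-\beta}+Cn_{\ell'}$. Since $m^{-(s+\kappa)/2}n_L^{-s/2}\le\ep$, the error of this block is at most
\[
C\ep\,z^{(\alpha(s+\kappa)-s)/2}\,t^{-(s-\beta\kappa)/2}.
\]
The blocks with $\ell>\ell'$ are obtained by transposition.

The number $z$ runs through $1,2^{-d},2^{-2d},\dots$, and for fixed $\ell'$ the number $t$ runs through a geometric progression with ratio $2^d$. By the choice of $\alpha$ and $\beta$, the errors sum to at most $C\ep$, and the costs sum to at most
\[
Cmn_L+C(L+1)n_L\le Cmn_L\le C\ep^{-\omega_\kappa}.
\]
Let $\tK$ be the symmetric part of the resulting approximation of $K_L$. The theorem follows from \eqref{entries}.
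\end{proof}

\section{Lower bounds}

We show next that these orders cannot be improved. A bump hidden between the evaluation points usually destroys positivity. We therefore hide an off-diagonal block and restore positivity in the diagonal blocks. Against an adaptive algorithm, this correction has to be hidden as well.

Let $\Omega_1=(0,1/4)^d$ and $\Omega_2=(3/4,1)^d$. Fix $\theta\in(0,1/4]$ and a function $b\in C_0^\infty((0,1)^d)$ with $0\le b\le1$ and $\|1-b\|\le\theta$. Let $n\le n'$ be $d$-th powers of integers. Divide $\Omega_1$ into $n$ equal open cubes $A_i$, and $\Omega_2$ into $n'$ equal open cubes $B_j$. Let $\xi_i$ and $\eta_j$ be the copies of $b$ on $A_i$ and $B_j$ obtained by an affine change of variables. For symmetric matrices $X,Z$ and an $n\times n'$ matrix $Y$, put
\[
k[X,Y,Z]:=\sum X_{ii'}\,\xi_i\otimes\xi_{i'}+\sum Y_{ij}(\xi_i\otimes\eta_j+\eta_j\otimes\xi_i)+\sum Z_{jj'}\,\eta_j\otimes\eta_{j'} .
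\]
This kernel is positive semidefinite if $X$ is positive definite and $Z\succeq Y^TX^{-1}Y$. The tensor products have disjoint supports, so
\be\label{norm}
\|k[X,Y,Z]\|_{C^r}\le C_\theta\max\{n^s|X|_\infty,\ n'^s|Y|_\infty,\ n'^s|Z|_\infty\}.
\ee
For small $\mu>0$, let $n$ and $n'$ be the largest $d$-th powers with $6C_\theta\mu n^{s+\kappa}\le1$ and $6C_\theta\mu n'^s\le1$, and put $X=\mu n^\kappa I$. Then
\be\label{sizes}
nn'\ge c_\theta\,\mu^{-\omega_\kappa},\qquad \mu n^\kappa\to0\quad\text{as }\mu\to0 .
\ee

\begin{lem}\label{fool}
Let $k_*\in\mathcal P$ with $\|k_*\|_{C^r}\le1/2$. Consider an algorithm in setting $\kappa$ of cost $N\le\theta^2nn'/4$, with its right-hand side fixed. There are matrices $Y,Z$ and a set $J\subset\{1,\dots,n'\}$ with
\be\label{YZ}
|Y|_\infty,\ |Z|_\infty\le3\mu,\qquad \sum_iY_{ij}=\mu n\,1_J(j),\qquad \#J\ge(1-\theta^2)n',
\ee
such that both kernels $k_\pm=k_*+k[X,\pm Y,Z]$ belong to the class of setting $\kappa$, and the algorithm gives the same output for them.
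\end{lem}

\begin{proof}
Run the algorithm on $k_0=k_*+k[X,0,\mu I]\in\mathcal P$. Mark the entry $(i,j)$ of $Y$ if some evaluation point lies in $A_i\times B_j$ or in $B_j\times A_i$. Mark the entry $(j,j')$ of $Z$ in the same way, using $B_j$ and $B_{j'}$. Let $J$ consist of those $j$ for which at most $n/2$ evaluation points $(x,z)$ have $x\in B_j$ or $z\in B_j$. At most $4N/n\le\theta^2n'$ indices lie outside $J$.

For $j\in J$, let $d_j\le n/2$ be the number of marked entries in column $j$ of $Y$. Put $Y_{ij}=\mu n/(n-d_j)$ if $j\in J$ and $(i,j)$ is unmarked, and $Y_{ij}=0$ otherwise. Then $0\le Y_{ij}\le2\mu$, and the column sums are as in \eqref{YZ}. The matrix $Z_0=Y^TX^{-1}Y$ has entries in $[0,2\mu n^{1-\kappa}]$, and its rows outside $J$ vanish.

If $\kappa=0$, put $Z=\mu I$. Then $k_\pm=k_0$ at all evaluation points, so the algorithm runs identically on the three kernels.

If $\kappa=1$, put $Z=Z_0$. Both kernels are positive semidefinite. The evaluation points do not depend on the kernel, and $k_+=k_-$ at these points.

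If $\kappa=2$, let $Z_1$ agree with $Z_0$ at the marked entries and vanish elsewhere, and put $Z=Z_0+\mu I-Z_1$. Each row of the symmetric matrix $Z_1$ has at most $n/2$ nonzero entries, none larger than $2\mu/n$. Hence $\|Z_1\|\le\mu$ and $Z\succeq Z_0$, so both kernels are positive semidefinite. At the marked entries $Z$ agrees with $\mu I$. Thus $k_\pm=k_0$ at all evaluation points.

In each case $|Z|_\infty\le3\mu$, and \eqref{norm} gives $\|k_\pm\|_{C^r}\le1$.
\end{proof}

\begin{thm}\label{wellposed}
In setting $\kappa\in\{0,1,2\}$, the least cost of solving any one of the following problems with error $\ep$ is of exact order $\ep^{-\omega_\kappa}$ as $\ep\to0$:
\begin{itemize}
\item[(a)] approximate $K$ in the operator norm;
\item[(b)] given $f$ with $\|f\|\le1$, approximate in $L^2$ the solution of $2u+Ku=f$;
\item[(c)] approximate the largest point $\lambda_1(K)$ of the spectrum of $K$;
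\item[(d)] approximate $\int_\Omega\int_\Omega k(x,z)\,dx\,dz$.
\end{itemize}
\end{thm}

\begin{proof}
The solutions of (b), (c) and (d) are Lipschitz functions of the selfadjoint operator $K$ on the ball $\|K\|\le3/2$. Hence Theorem~\ref{upper} gives all the upper bounds.

For the lower bounds, use Lemma~\ref{fool} with $\theta=1/4$. Let $K_\pm$ and $K_*$ be the corresponding operators, and let $H=K_+-K_-$. By \eqref{sizes} and \eqref{YZ}, $\|K_\pm-K_*\|\to0$ as $\mu\to0$, $\|H\|\le6\mu$, and
\[
\la H1,1\ra=4\mu\Big(n\int\xi_1\Big)\Big(\#J\int\eta_1\Big)\ge c\mu .
\]
With $k_*=0$, this shows that the two solutions of (a), and those of (d), differ by at least $c\mu$. For (b), take $k_*=0$ and $f=1$. The solutions $u_\pm$ tend to $1/2$, and
\[
\la u_--u_+,1\ra=\la Hu_+,u_-\ra=\tfrac14\la H1,1\ra+o(\mu).
\]
For (c), take $k_*=1/2$. A suitably signed unit eigenvector $e$ of $K_-$ for $\lambda_1(K_-)$ tends to $1$, so
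\[
\lambda_1(K_+)-\lambda_1(K_-)\ge\la He,e\ra=\la H1,1\ra+o(\mu).
\]
In all four problems, an algorithm of cost at most $nn'/64$ thus has error at least $c\mu$. Choose $\mu=2\ep/c$ and use \eqref{sizes}.
\end{proof}

For linear problems on convex classes that are symmetric about zero, adaptation improves the deterministic error by at most a factor of two; see \cite{KNU}. The class $\mathcal P$ is convex but not symmetric about zero. By part (d), adaptation improves the order on $\mathcal P$ even for numerical integration.

\section{Equations of the first kind with noisy data}

We return to \eqref{eq}. Here the data carry information about $K$, so the lower bound does not follow from Theorem~\ref{wellposed}. We use the moment inequality
\be\label{moment}
\||K|^tu\|\le\|Ku\|^t\|u\|^{1-t},\qquad 0<t\le1 .
\ee
The first lemma is a standard perturbation estimate, cf.\ \cite{PV}.

\begin{lem}\label{cutoff}
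Let $k\in\mathcal S$, $0<\dl<1$, and let \eqref{source} hold. Let $\tK$ be selfadjoint with $\|K-\tK\|\le\dl$. Put $\sigma=\dl^{1/(p+1)}$, and let $E$ be the spectral projector of $\tK$ for $[-\sigma,\sigma]$. Then $u=\tK^{-1}(I-E)f_\dl$, with the inverse taken on the range of $I-E$, satisfies $\|u-y\|\le(p+4)\dl^{p/(p+1)}$.
\end{lem}

\begin{proof}
Since $\|y\|\le1$, we have $\|f_\dl-\tK y\|\le2\dl$, and so $\|u-y\|\le2\sigma^p+\|E|K|^p\|$. Write $p=l+t$ with an integer $l\ge0$ and $0<t\le1$, and put $e_i=\|EK^i|K|^t\|$. From $\|KE\|\le2\sigma$ and \eqref{moment} we get $e_0\le2\sigma^t$. Replacing the first factor $K$ by $\tK$ gives $e_{i+1}\le\sigma e_i+\dl$. Thus $\|E|K|^p\|\le e_l\le2\sigma^p+l\dl\le(p+2)\sigma^p$.
\end{proof}

\begin{lem}\label{lower}
Let $p>0$ and $C_0>0$. There is $c_0=c_0(r,d,p,C_0)>0$ such that, for all small $\dl$, every algorithm in setting $\kappa$ that guarantees the error $C_0\dl^{p/(p+1)}$ under \eqref{source} has cost at least $c_0\dl^{-\omega_\kappa}$.
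\end{lem}

\begin{proof}
We use the construction of Section~3 with
\[
\mu=\frac\dl{4\theta},\qquad \sigma=\mu^{1/(p+1)},
\]
where $\theta$ is chosen at the end. The symbol $o(\cdot)$ refers to $\dl\to0$ with $\theta$ fixed. The constants $\lambda,c,c_1,c_2$ below do not depend on $\theta$.

\emph{The data.} Fix a smooth function $g$ with $\|g\|=1$ that is a positive constant on $\Omega_1$ and vanishes for $x_1\ge1/2$. Fix $\lambda>0$ with $\lambda\|g\otimes g\|_{C^r}\le1/4$. Write the copy of $b$ on $\Omega_2$ as $\rho h$, where $\|h\|=1$ and $2^{-d-1}\le\rho\le1$. For small $\dl$, the kernel
\[
k_*=\lambda\,g\otimes g+\sigma\,h\otimes h
\]
satisfies the assumptions of Lemma~\ref{fool}.

Let $\xi=\sum_i\xi_i$. The operator with the kernel $\lambda g\otimes g+k[X,0,0]$ maps the span of $g$ and $\xi$ into itself. Let $\lambda_0\ge\lambda$ be its largest eigenvalue on this span, and let $g_0$ be a corresponding unit eigenvector with $\la g_0,g\ra\ge0$. By \eqref{sizes}, $g_0=g+o(1)$. The numbers $\la g_0,\xi_i\ra$ do not depend on $i$, and their sum $\gamma=\la g_0,\xi\ra$ satisfies $c\le\gamma\le1$ for small $\dl$. Put
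\[
f_\dl=c_1\lambda_0g_0,\qquad c_1=\big((2/\lambda)^p+2^{p+1}\big)^{-1}.
\]
These data do not depend on the algorithm. Suppose that its cost is at most $\theta^2nn'/4$, and let $k_\pm$ be given by Lemma~\ref{fool} for these data.

\emph{A solution for $K=K_+$.} Let $\eta=\sum_{j\in J}\eta_j$. By \eqref{YZ},
\be\label{approxeig}
Kg_0=\lambda_0g_0+\mu\gamma\eta,\qquad \|(K-\sigma)h\|\le3\mu,\qquad \|\eta-\rho h\|\le3\theta .
\ee
The last inequality holds because consecutive functions in the list $\eta$, $\sum_{j=1}^{n'}\eta_j$, $1_{\Omega_2}$, $\rho h$ differ by at most $\theta$ in norm. Put $t=\gamma\rho\sigma^p$ and $w=g_0-th$. Since $t\sigma=\mu\gamma\rho$, we have
\be\label{resid}
\|Kw-\lambda_0g_0\|\le3\theta\mu+3t\mu=3\theta\mu+o(\mu).
\ee

Let $E_\tau$ be the spectral projector of $K$ for $(-\tau/2,\tau/2)$, and assume $\sigma<\lambda$. By \eqref{approxeig},
\[
\|E_\sigma g_0\|\le\|E_\lambda g_0\|\le2\mu/\lambda,\qquad \|E_\sigma h\|\le6\mu/\sigma=6\sigma^p .
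\]
Hence $\|E_\sigma w\|=o(\sigma^p)$ and $\|KE_\sigma w\|=o(\mu)$. Define $y_+=c_1(I-E_\sigma)w$. For small $\dl$, \eqref{resid} and $\la g_0,h\ra=0$ give
\be\label{yplus}
\|Ky_+-f_\dl\|\le4\theta\mu=\dl,\qquad \la y_+,h\ra\le-c_1t/2 .
\ee
To check the source condition, write
\[
y_+/c_1=(I-E_\lambda)g_0+(I-E_\sigma)(E_\lambda g_0-th).
\]
It follows that $y_+=|K|^pv$, where, for small $\dl$,
\[
\|v\|\le c_1\big[(2/\lambda)^p+(2/\sigma)^p(2\mu/\lambda+t)\big]\le1 .
\]

\emph{A solution for $K_-$.} Let $V$ be multiplication by $\operatorname{sign}(1/2-x_1)$. Then $K_-=VK_+V$, $Vf_\dl=f_\dl$ and $Vh=-h$. Hence $y_-=Vy_+$ satisfies \eqref{source} for $K_-$ with the same data. By \eqref{yplus}, $\|y_+-y_-\|\ge c_1t$.

The algorithm has the same output for the two equations. On one of them its error is therefore at least
\[
c_1t/2\ge c_2(\dl/\theta)^{p/(p+1)} .
\]
Choose $\theta$ so small that $c_2\theta^{-p/(p+1)}>C_0$. Then the cost must exceed $\theta^2nn'/4$, and \eqref{sizes} completes the proof.
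\end{proof}

Theorem~\ref{upper} with $\ep=\dl$, together with Lemmas~\ref{cutoff} and~\ref{lower}, yields the main result.

\begin{thm}\label{main}
Let $r>0$, $d\ge1$, $p>0$ and $C_0\ge p+4$. Let $N_\kappa(\dl)$ be the least cost of a deterministic algorithm in setting $\kappa$ that approximates $y$ in $L^2$ with error at most $C_0\dl^{p/(p+1)}$ whenever \eqref{source} holds. Then, as $\dl\to0$,
\[
N_0(\dl)\asymp\dl^{-\frac{2d}r},\qquad
N_1(\dl)\asymp\dl^{-\frac dr-\frac d{r+d}},\qquad
N_2(\dl)\asymp\dl^{-\frac dr-\frac d{r+2d}},
\]
with constants depending only on $r,d,p$ and $C_0$.
\end{thm}

Consider a scheme that reads a prescribed sequence of points and decides only when to stop. If its worst-case cost is $N$, it can be simulated by reading the first $N$ points in advance. On $\mathcal P$ it is therefore subject to the exponent $\omega_1$. To reach $\omega_2$, the positions of the points must be adapted.

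Lemma~\ref{cutoff} uses the value of $p$. For $p<1$, the iteration of \cite{IR} attains the same orders without it. Let $\tK$ be given by Theorem~\ref{upper} with $\ep=\dl<1$. Put $\tT_a=\tK^2+aI$ and $a_n=\alpha_0q^n$, where $\alpha_0>0$ and $0<q<1$, and define
\be\label{scheme}
\begin{aligned}
u_n&=qu_{n-1}+(1-q)\tT_{a_n}^{-1}\tK f_\dl,& u_0&=0,\\
\Delta_n&=q\Delta_{n-1}+(1-q)a_n\|\tT_{a_n}^{-1}f_\dl\|,& \Delta_0&=\|f_\dl\| .
\end{aligned}
\ee
Let $n_\dl$ be the first $n\ge0$ with $\Delta_n\le3\dl$. This is the stopping rule of \cite{IR}, with a different initial value and with a threshold proportional to $\dl$.

\begin{thm}\label{iter}
In setting $\kappa$, the scheme \eqref{scheme} uses $O(\dl^{-\omega_\kappa})$ kernel values. If \eqref{source} holds with $0<p<1$, then
\[
\|u_{n_\dl}-y\|\le C\dl^{p/(p+1)},\qquad n_\dl\le C\log(2/\dl),
\]
where $C$ depends only on $p$, $q$ and $\alpha_0$.
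\end{thm}

\begin{proof}
The cost is that of computing $\tK$. For fixed $n$, put $w_i=(1-q)q^{n-i}$, $1\le i\le n$, so that $q^n+\sum w_i=1$. Let
\[
R_n=q^nI+\sum_iw_ia_i\tT_{a_i}^{-1},\qquad U_i=a_i\tT_{a_i}^{-1}\tK,\qquad
\Delta_n'=q^n\|\tK y\|+\sum_iw_i\|U_iy\| .
\]
We have $0\preceq R_n\preceq I$ and
\[
u_n-y=-R_ny+\sum_iw_i\tT_{a_i}^{-1}\tK(f_\dl-\tK y).
\]
Since $\|f_\dl-\tK y\|\le2\dl$ and $\|\tT_a^{-1}\tK\|\le1/(2\sqrt a)$, it follows that
\be\label{split}
\|u_n-y\|\le\|R_ny\|+\dl/\sqrt{a_n},\qquad |\Delta_n-\Delta_n'|\le2\dl .
\ee

The operators $U_i$ are selfadjoint, with $\|U_i\|\le\sqrt{a_i}$ and $\|KU_i\|\le a_i+\dl\sqrt{a_i}$. By \eqref{moment},
\[
\|U_iy\|\le\||K|^pU_i\|\le a_i^{(1+p)/2}+\dl^p\sqrt{a_i}.
\]
As $p<1$, summation gives $\Delta_n'\le C(a_n^{(1+p)/2}+\dl^p\sqrt{a_n})$. In particular, $n_\dl$ is finite. If $n_\dl\ge1$, then $\Delta'_{n_\dl-1}>\dl$, and therefore
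\be\label{alow}
a_{n_\dl}\ge c\min\{\dl^{2/(p+1)},\dl^{2-2p}\}=c\,\dl^{2/(p+1)} .
\ee
This also holds if $n_\dl=0$, and it gives the bound on $n_\dl$.

Let $e=R_{n_\dl}y$. Then $\|\tK e\|\le\Delta'_{n_\dl}\le5\dl$, so $\|Ke\|\le6\dl$. Using \eqref{moment} again, we get
\[
\|e\|^2\le\la e,y\ra\le\||K|^pe\|\le(6\dl)^p\|e\|^{1-p}.
\]
Thus $\|e\|\le(6\dl)^{p/(p+1)}$. The error bound follows from \eqref{split} and \eqref{alow}.
\end{proof}

\section{Randomized algorithms}

It remains to see how much randomization adds to positivity. A randomized algorithm of cost $N$ is a random choice among deterministic adaptive algorithms of cost $N$, with the usual measurability assumptions. It has error $\ep$ if, for every input, its error is at most $\ep$ with probability at least $3/4$.

\begin{thm}\label{random}
On the class $\mathcal P$, the least cost of a randomized algorithm with error $\ep$ for problem (a) or (b) of Theorem~\ref{wellposed} is $\ep^{-\omega_{\rm ran}}$ as $\ep\to0$, up to powers of $\log(1/\ep)$, where
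\[
\omega_{\rm ran}=\max\Big\{\frac1s,\ \frac{4s+2}{s(2s+3)}\Big\}.
\]
\end{thm}

\begin{proof}
Since (b) reduces to (a), we prove the upper bound for (a) and the lower bound for (b).

\emph{Upper bound.} Take $L$ as in the proof of Theorem~\ref{upper}. We approximate each block with error $O(\ep/(L+1)^2)$ and failure probability at most $1/(4(L+1)^2)$. Consider a block $G=G^{\ell\ell'}$ of size $n\times n'$, where $n\le n'$.

We use the matrix Bernstein inequality \cite[Corollary 6.2.1]{T}. It states that if a random $n\times n'$ matrix $R$ satisfies $\|R\|\le b_1$ and $\|\mathbb ERR^T\|,\|\mathbb ER^TR\|\le b_2$, then the mean $\bar R$ of $M$ independent copies satisfies
\[
\mathbb P(\|\bar R-\mathbb ER\|\ge t)\le(n+n')\exp\Big(\frac{-Mt^2/2}{b_2+2b_1t/3}\Big).
\]
Apply it to $R=\sqrt{nn'}\,G_{ij}e_ie_j^T$ with $(i,j)$ uniformly distributed. Then $\mathbb ER=G/\sqrt{nn'}$, and \eqref{entries} allows $b_1=Cn'^{1-s}$ and $b_2=Cn'^{1-2s}$. We may instead read the whole block, or use Lemma~\ref{block} with $\kappa=2$. Since $n'^{-s}\ge c\ep$, the cheapest of the three methods costs, up to logarithmic factors,
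\[
\min\{n'^{1-2s}\ep^{-2},\ nn',\ n'(nn')^{-s/2}\ep^{-1}\}
\le\min\{n'^{1-2s}\ep^{-2},\ (n'/\ep)^{2/(s+2)}\}.
\]
Here the last two terms on the left were replaced by their geometric mean with weights $s/(s+2)$ and $2/(s+2)$.

If $s\le1/2$, the first term on the right is at most $C\ep^{-1/s}$, because $n'\le n_L$. If $s>1/2$, the first term decreases in $n'$ and the second increases. They meet at $n'=\ep^{-(2s+2)/(s(2s+3))}$, where both equal $\ep^{-(4s+2)/(s(2s+3))}$. There are $O(\log^2(1/\ep))$ blocks, so the upper bound follows.

\emph{Lower bound.} We use the kernels $k[X,Y,Z]$ with $\theta=1/4$ and new parameters. Let $n'$ be large, $\Lambda=\log n'$, and
\[
\Lambda^2\le n\le n'^{s/(s+1)},\qquad \mu=(8C_\theta\Lambda n'^s)^{-1},\qquad m=\lfloor n/(40\Lambda)\rfloor .
\]
We show that an error $\ep\le c\mu/\sqrt n$ requires a cost $N>mn'/20$. The choices $n\asymp\Lambda^2$ and $n\asymp n'^{s/(s+1)}$ then give the two terms in $\omega_{\rm ran}$.

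Let $\Gamma$ be an $n\times n'$ matrix of independent standard Gaussian variables, with columns $\Gamma_j$. Put $X=\mu nI$ and $Y=\mu\Gamma$. Let $Z$ agree with $\mu\Gamma^T\Gamma/n$ off the diagonal, and let $Z_{jj}=8\mu\Lambda$. With probability $1-o(1)$ we have $|\Gamma|_\infty^2\le8\Lambda$. In that case $k=k[X,Y,Z]\in\mathcal P$ by \eqref{norm}, and $\|K\|\le9\mu\Lambda$, so that $\|K\|^2=o(\mu/\sqrt n)$.

Take $f=1_{\Omega_1}$. The solution $u$ of (b) satisfies $2f-4u=Kf+O(\|K\|^2)$, and on $\Omega_2$
\[
Kf=\mu\sqrt n\Big(\int\xi_1\Big)\sum_jt_j\eta_j,\qquad t_j=\la\Gamma_j,w\ra,\quad w=n^{-1/2}(1,\dots,1).
\]
Suppose that a randomized algorithm has error $\ep\le c\mu/\sqrt n$ and cost $N\le mn'/20$. By averaging, one of its deterministic realizations succeeds with probability at least $2/3$ with respect to $\Gamma$. Insert its output for $u$ in $2f-4u$ and project onto the $\eta_j$. If $c$ is small, this gives estimates $\hat t_j$ with $\sum_j(\hat t_j-t_j)^2\le n'/200$ in case of success. Hence
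\be\label{third}
\frac1{n'}\sum_j\mathbb P\big(|\hat t_j-t_j|\le0.1\big)\ge\frac13 .
\ee

Let $\mathcal E_j$ be the event that $w$ has squared distance at least $1/2$ from every space spanned by $m$ coordinate vectors and $m$ columns other than $\Gamma_j$. Fix such a choice, and delete the $m$ coordinates. The rest of $w$ has squared norm at least $3/4$, and the truncated columns span a uniformly distributed $m$-dimensional subspace of $\mathbb R^{n-m}$. The probability that this subspace captures more than a third of that squared norm is, in terms of independent chi-square variables,
\[
\mathbb P(2\chi^2_m>\chi^2_{n-2m})\le\mathbb E\,e^{(2\chi_m^2-\chi^2_{n-2m})/8}=2^{m/2}(4/5)^{n/2-m}.
\]
There are at most $(nn')^m\le e^{n/20}$ choices, and $m=o(n)$. Thus $\mathbb P(\mathcal E_j)=1-o(1)$.

Now fix all columns except $\Gamma_j$, so that $\mathcal E_j$ holds. A kernel value depends on $\Gamma_j$ only if one of its two arguments lies in $B_j$. In that case it is a known multiple of $\la\Gamma_j,e_i\ra$ or of $\la\Gamma_j,\Gamma_{j'}\ra$ with $j'\ne j$. Given the answers to successively chosen linear queries, the component of $\Gamma_j$ orthogonal to the queried vectors is still standard Gaussian. So if at most $m$ evaluation points have an argument in $B_j$, then $t_j$ is conditionally Gaussian with variance at least $1/2$, while $\hat t_j$ is determined. The conditional probability of $|\hat t_j-t_j|\le0.1$ is then at most $0.2/\sqrt\pi<0.12$.

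The fraction of indices $j$ with more than $m$ such points is at most $2N/(mn')\le0.1$. The left side of \eqref{third} is therefore at most $0.22+o(1)$. This contradiction completes the proof.
\end{proof}

\section{Conclusion}

For every $r>0$ and $d\ge1$ we have $\omega_0>\omega_1>\omega_2>\omega_{\rm ran}$. Thus positivity lowers the order of the number of kernel values, and an adaptive choice of points lowers it again. For the equation of the first kind, the three deterministic orders are exact and do not depend on the source exponent $p$. For $0<p<1$ they are attained by the iteration of Indratno and Ramm with the discretization and stopping rule given here.

Table~\ref{tab} lists some values. The gain is largest for rough kernels and in high dimension, where the exponent is almost halved.

\begin{table}[ht]
\centering
\caption{Exponents of the number of kernel values}\label{tab}
\medskip
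\begin{tabular}{cccccc}
\hline
$r$&$d$&$\omega_0$&$\omega_1$&$\omega_2$&$\omega_{\rm ran}$\\
\hline
$2$&$1$&$1$&$5/6$&$3/4$&$5/7$\\
$1$&$1$&$2$&$3/2$&$4/3$&$6/5$\\
$1$&$2$&$4$&$8/3$&$12/5$&$2$\\
$1$&$3$&$6$&$15/4$&$24/7$&$3$\\
\hline
\end{tabular}
\end{table}

The last column refers only to problems (a) and (b), and holds up to logarithmic factors. We have not determined the randomized cost for the equation of the first kind. All our bounds count kernel values, and we make no claim that the number of arithmetic operations is optimal.

\begin{thebibliography}{99}
\bibitem{BSS} J. Batson, D.A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput., 41, 1704--1721, 2012.
\bibitem{BD} R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva and D.P. Woodruff, Universal matrix sparsifiers and fast deterministic algorithms for linear algebra, Proc. ITCS, 2024.
\bibitem{CLV} D. Calandriello, A. Lazaric and M. Valko, Distributed adaptive sampling for kernel matrix approximation, Proc. AISTATS, 2017.
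\bibitem{CM} B. Chazelle and J. Matou\v{s}ek, On linear-time deterministic algorithms for optimization problems in fixed dimension, J. Algorithms, 21, 579--597, 1996.
\bibitem{CDKU} A. Chkifa, M. Dolbeault, D. Krieg and M. Ullrich, Constructive discretization and approximation in reproducing kernel Hilbert spaces, arXiv:2602.18719, 2026.
\bibitem{CNW} M.B. Cohen, J. Nelson and D.P. Woodruff, Optimal approximate matrix product in terms of stable rank, arXiv:1507.02268, 2015.
\bibitem{EI} K.V. Emel'yanov and A.M. Il'in, On the number of arithmetic operations necessary for the approximate solution of Fredholm integral equations of the second kind, Zh. Vychisl. Mat. Mat. Fiz., 7, 905--910, 1967.
\bibitem{ES} W. Erb and E.V. Semenova, On adaptive discretization schemes for the regularization of ill-posed problems with semiiterative methods, arXiv:1407.5189, 2014.
\bibitem{HPS} H. Harbrecht, M. Peters and R. Schneider, On the low-rank approximation by the pivoted Cholesky decomposition, Appl. Numer. Math., 62, 428--440, 2012.
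\bibitem{HSS} E. Heiman, G. Schechtman and A. Shraibman, Deterministic algorithms for matrix completion, Random Structures Algorithms, 45, 306--317, 2014.
\bibitem{H} S. Heinrich, Monte Carlo complexity of global solution of integral equations, J. Complexity, 14, 151--175, 1998.
\bibitem{HM} S. Heinrich and P. Math\'e, The Monte Carlo complexity of Fredholm integral equations, Math. Comp., 60, 257--278, 1993.
\bibitem{IR} S.W. Indratno and A.G. Ramm, An iterative method for solving Fredholm integral equations of the first kind, arXiv:0911.3071, 2009.
\bibitem{KNU} D. Krieg, E. Novak and M. Ullrich, On the power of adaption and randomization, arXiv:2406.07108, 2024.
\bibitem{Ku} T. K\"uhn, Eigenvalues of integral operators with smooth positive definite kernels, Arch. Math., 49, 525--534, 1987.
\bibitem{MPRS} P. Maass, S.V. Pereverzev, R. Ramlau and S.G. Solodky, An adaptive discretization for Tikhonov--Phillips regularization with a posteriori parameter selection, Numer. Math., 87, 485--502, 2001.
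\bibitem{MM} C. Musco and C. Musco, Recursive sampling for the Nystr\"om method, Advances in Neural Information Processing Systems 30, 2017.
\bibitem{P} S.V. Pereverzev, Optimization of projection methods for solving ill-posed problems, Computing, 55, 113--124, 1995.
\bibitem{PV} R. Plato and G. Vainikko, On the regularization of projection methods for solving ill-posed problems, Numer. Math., 57, 63--79, 1990.
\bibitem{T} J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn., 8, 1--230, 2015.
\end{thebibliography}

\end{document}
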